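# Failure of Minty's Theorem for Maximal Pre-Monotone Operators with Full Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem, Kassay and Sosa stated that $T+\lambda I$ is onto for all $\lambda>0$ when $T$ is maximal pre-monotone with domain $\mathbb R^n$, with no continuity assumption on the modulus $\sigma$ of pre-monotonicity. We prove that this is true for $n=1$ and false for every $n\ge2$. In any Hilbert space of dimension at least two, a locally bounded modulus admits a counterexample as soon as its value at one point is less than its lower limit in one direction. In $\mathbb R^n$ we also give a sufficient condition weaker than upper semicontinuity, and we obtain exact criteria for two classes of moduli. For $n\ge 2$ the range of $T+\lambda I$ can be confined to tubes around an arbitrarily sparse family of parallel lines, even if $\sigma$ is uniformly small. Finally, we show that a maximal monotone operator with domain $\mathbb R^n$ is uniformly approximable by everywhere defined maximal pre-monotone operators with values of small diameter exactly when none of its values has an interior point.

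*Keywords:* Pre-monotone operators, maximality, Minty's theorem, surjectivity

*2020 Mathematics Subject Classification:* 47H05, 47H04, 49J53

## 1. Introduction

Consider a real Hilbert space $H$ and a function $\sigma:H\to\mathbb R_+$, which we call a *modulus*. Two pairs $(x,u),(y,v)\in H\times H$ are *$\sigma$-related* if

$$\langle u-v,x-y\rangle\ge-\min\{\sigma(x),\sigma(y)\}\,\|x-y\|. \tag{1}$$

An operator $T:H\to\mathcal P(H)$ is *$\sigma$-pre-monotone* if any two pairs in its graph are $\sigma$-related. It is *$\sigma$-maximal* if in addition it has no proper $\sigma$-pre-monotone extension. It is *maximal pre-monotone* if it is $\sigma$-maximal for some $\sigma$. We call $\sigma$ a *Minty modulus* if $T+\lambda I$ is onto for all $\lambda>0$ and all $\sigma$-maximal $T$ with domain $H$. By Minty's theorem [6], $\sigma\equiv0$ is one.

Pre-monotone operators were introduced by Iusem, Kassay and Sosa [5], who stress that $\sigma$ need only be finite and nonnegative. Their Theorem 4.2 gives surjectivity of $T+\lambda I$ for closed, convex-valued pre-monotone operators with domain $\mathbb R^n$. Their Theorem 5.9 states that maximality can replace closedness and convexity, that is, that every modulus on $\mathbb R^n$ is a Minty modulus. In their last section they conjecture an extension to Hilbert spaces and arbitrary domains.

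The proof of Theorem 5.9 in [5] uses the claim that maximal operators are closed. Alizadeh, Hadjisavvas and Roohi [2] observed that this claim holds for upper semicontinuous $\sigma$ and can fail otherwise. So upper semicontinuous moduli on $\mathbb R^n$ are Minty moduli. Maximality has since been studied further in [3], and for more general error terms in [1]. To our knowledge the surjectivity statement for general $\sigma$ has remained undecided. Loss of closedness does not decide it: on the real line there are non-closed maximal operators, and yet the statement is true.

To describe the situation in higher dimensions, define for a unit vector $e$

$$\sigma^-(x;e)=\liminf_{t\downarrow0,\ d\to e}\sigma(x+td),$$

and consider the following properties of $\sigma$ at a point $x$:

M0: $\sigma^-(x;e)\le\sigma(x)$ for every unit vector $e$.

M1: For each $\varepsilon>0$, the set $\{y:\sigma(y)<\sigma(x)+\varepsilon\}$ is dense in some neighborhood of $x$.

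M2: $2\sigma^-(x;e)\le\sigma(x)$ for every unit vector $e$.

Upper semicontinuity implies M1, which is a one-sided form of Blumberg's notion of dense approach [4]. Each of M1 and M2 implies M0.

The paper is organized as follows. Section 2 gives a short counterexample in $\mathbb R^2$ to Theorem 5.9 of [5]. In Section 3 we prove that if $\dim H\ge2$, a locally bounded Minty modulus satisfies M0 everywhere. Thus lowering a positive constant modulus at a single point destroys surjectivity, and the conjecture of [5] fails in all these spaces. In Section 4 we show that a modulus on $\mathbb R^n$ satisfying M1 or M2 at each point is a Minty modulus. We deduce exact criteria for multiples of characteristic functions and for locally bounded moduli that are piecewise continuous on convex pieces, and we settle the case $n=1$. Section 5 constructs operators for which the range of $T+\lambda I$ has almost linear volume growth. Section 6 determines which jumps of a monotone operator maximality must fill. Section 7 contains some final remarks.

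We write $G(T)$ and $R(T)$ for the graph and the range of $T$, and $B(x,r)$ for a closed ball. An operator is *closed* if its graph is closed. **All operators below have full domain**, that is, nonempty values at all points.

## 2. A counterexample in the plane

We first record some elementary facts. By Zorn's Lemma every $\sigma$-pre-monotone operator has a $\sigma$-maximal extension. The graph of a $\sigma$-maximal operator contains each pair that is $\sigma$-related to all of its pairs, so the values of the operator are closed and convex.

Definition 5.6 of [5] phrases maximal pre-monotonicity in terms of the least modulus $\sigma_T$ for which $T$ is pre-monotone. It agrees with ours: since $\sigma_T\le\sigma$, a $\sigma$-maximal operator is $\sigma_T$-maximal.

We will often use (1) in the following form. If $(y,u)$ and $(z,v)$ are $\sigma$-related and $y-z$ is a positive multiple of the unit vector $d$, then

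$$\langle u,d\rangle\ge\langle v,d\rangle-\min\{\sigma(y),\sigma(z)\}. \tag{2}$$

**Example 2.1.** On $\mathbb R^2$ put

$$\sigma(x)=0,\quad Q(x)=(x_1,2)\quad\text{if }x_2\ge0,\qquad\quad \sigma(x)=1,\quad Q(x)=(x_1,-2)\quad\text{if }x_2<0 .$$

The map $Q$ is monotone. Let $S$ be obtained by adding to its graph the pairs $(z^t,v^t)$, $t\in\mathbb R$, where

$$z^t=(t,-1/16),\qquad v^t=(t-1,-2).$$

Two pairs of $G(S)$ based in the open lower half-plane are $\sigma$-related, since their deviations from $Q$ differ by at most $1$. If $y_2\ge0$ and $\Delta=t-y_1$, then

$$\langle v^t-Q(y),z^t-y\rangle=\Delta^2-\Delta+\tfrac14+4y_2\ge0 .$$

Hence $S$ is $\sigma$-pre-monotone.

Let $T$ be any $\sigma$-pre-monotone extension of $S$, for instance a $\sigma$-maximal one, and let $u\in T(y)$. If $y_2\ne0$, apply (2) to $(z,Q(z))$ and let $z\to y$ from each direction. We get $\|u-Q(y)\|\le\sigma(y)$. So $u_2=2$ if $y_2>0$, and $u_2\le-1$ if $y_2<0$.

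If $y_2=0$, the two horizontal directions give $u_1=y_1$. The choice $t=y_1+1/2$ then gives

$$0\le\langle v^t-u,z^t-y\rangle=-\tfrac14+\tfrac1{16}(2+u_2),$$

so $u_2\ge2$. Therefore $R(T+\lambda I)$ misses the strip $\mathbb R\times(-1,2)$ for all $\lambda\ge0$.

## 3. A necessary condition on the modulus

The modulus in Example 2.1 is discontinuous along a line and was chosen to suit the operator. We now prescribe the modulus, and assume only that M0 fails at one point.

**Theorem 3.1.** *Let $\dim H\ge2$. Assume that $\sigma$ is bounded near $\bar x$ and that $\sigma(\bar x)<\sigma^-(\bar x;e)$ for some unit vector $e$. If $0<2\rho<\sigma^-(\bar x;e)-\sigma(\bar x)$, then there exist a $\sigma$-maximal operator $T$ with full domain and a ball $W$ of radius $\rho$ such that*

$$R(T+\lambda I)\cap(\lambda\bar x+W)=\emptyset\qquad\forall\lambda\ge0 .$$

*In particular, a locally bounded Minty modulus satisfies* M0 *at every point.*

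*Proof.* We start from a subdifferential that confines the solutions to a half-line issuing from $\bar x$. A sequence of perturbed pairs will exclude the open half-line, and one more pair will exclude its endpoint.

*Step 1: the parameters.* By translation assume $\bar x=0$. Put $s=\sigma(0)$ and $\theta=\sigma^-(0;e)<\infty$. Write $x_1=\langle x,e\rangle$ and $x^\perp=x-x_1e$. Choose $\eta>0$ with $2\rho+3\eta<\theta-s$, and let $\tau=\theta-\eta$. Let $W$ be the ball of radius $\rho$ centered at $-\frac12(\theta-s-\eta)e$. Then

$$\|w\|<\theta,\qquad s-\tau+\eta<w_1<-\eta\qquad\forall w\in W. \tag{3}$$

Choose $r>0$, $\alpha\in(0,\pi/6)$ and $M$ such that $\sigma\le M$ on $B(0,2r)$ and $\sigma\ge\tau$ on

$$U=\{x:\|x\|<2r,\ x_1>\|x\|\cos2\alpha\}.$$

The set $K=\{x:\|x\|\le r,\ x_1\ge\|x\|\cos\alpha\}$ is closed and convex, $K\setminus\{0\}\subset U$, and the distance function of $K$ satisfies

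$$d_K(y)\ge\|y\|\sin\alpha\qquad\forall y\notin U. \tag{4}$$

Take $z^k\in K\setminus\{0\}$, $k\ge1$, with $z^k\to0$ and $\sigma(z^k)\to\theta$. Fix a unit vector $e'\perp e$ and write $x_2=\langle x,e'\rangle$. Passing to a subsequence and changing the sign of $e'$ if needed, we assume $z^k_2\ge0$ for all $k\ge1$.

Put $N=M+\theta$ and $a=r/2$. Choose $h>0$ so small that $h(N+2\theta)\le\eta a$ and $z^0:=ae-he'$ is interior to $K$, say $B(z^0,\delta)\subset K$ with $\delta>0$. Finally let

$$L=\frac{2\tau a}{h},\qquad\Lambda=\max\Big\{2N,\ \frac\tau{\sin\alpha},\ \frac{\tau a}\delta\Big\}.$$

*Step 2: the operator.* Consider the continuous convex functions

$$\psi(x)=N\|x^\perp\|,\qquad\varphi(x)=\psi(x)+L\max\{x_2,0\},\qquad f=\varphi+\Lambda d_K .$$

Let $p^0=-Ne'\in\partial\psi(z^0)$, and choose $p^k\in\partial\psi(z^k)+Le'$ for $k\ge1$. These vectors are bounded and orthogonal to $e$, and $p^k\in\partial\varphi(z^k)\subset\partial f(z^k)$ for all $k\ge0$. Put

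$$v^0=p^0-\tau e,\qquad v^k=p^k+\tau e\quad(k\ge1).$$

The graph of $S$ consists of the pairs $(z^k,v^k)$, $k\ge0$, together with the following *basic pairs*: all $(y,p)$ with $y\ne0$ and $p\in\partial f(y)$, and the pair $(0,-\Lambda e)$. Since $0\in\partial\varphi(0)$ and $-e\in\partial d_K(0)$, all basic pairs lie in $G(\partial f)$.

We claim that $S$ is $\sigma$-pre-monotone. Monotonicity of $\partial f$ covers two basic pairs, and also two pairs $(z^k,v^k),(z^l,v^l)$ with $k,l\ge1$. For $k\ge1$, monotonicity of $\partial\psi$ gives

$$\langle v^k-v^0,z^k-z^0\rangle\ge L(z^k_2+h)+2\tau(z^k_1-a)\ge Lh-2\tau a=0 .$$

It remains to compare a basic pair $(y,p)$ with $(z^k,v^k)$, $k\ge0$. If $y\in U$, then (1) holds because $\|v^k-p^k\|=\tau\le\min\{\sigma(y),\sigma(z^k)\}$.

If $y\notin U$, then $p=p'+\Lambda\nu$ with $p'\in\partial\varphi(y)$, $\nu\in\partial d_K(y)$ and $\|\nu\|=1$. We have $\langle\nu,y-z\rangle\ge d_K(y)$ for all $z\in K$. For $k\ge1$, take $z=z^k$ and use (4) and monotonicity of $\partial\varphi$ to get

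$$\langle p-v^k,y-z^k\rangle\ge\Lambda d_K(y)-\tau(y_1-z^k_1)\ge\tau\|y\|-\tau y_1\ge0 .$$

For $k=0$, the choice $z=z^0+\delta\nu$ gives

$$\langle p-v^0,y-z^0\rangle\ge\Lambda d_K(y)+\Lambda\delta+\tau(y_1-a)\ge0 .$$

This proves the claim. Let $T$ be a $\sigma$-maximal extension of $S$.

*Step 3: the range.* Suppose that $w=u+\lambda y\in W$, with $u\in T(y)$ and $\lambda\ge0$. In each of the next three cases we choose a unit vector $d$ and a point $z\in B(0,2r)\setminus\{0\}$, take $p\in\partial f(z)$, and apply the subgradient inequality.

a) If $\|y\|>2r$, let $d=y/\|y\|$ and $z=2rd$. Then $2r\langle p,d\rangle\ge f(z)-f(0)\ge\Lambda r$.

b) If $\|y\|\le2r$ and $y^\perp\ne0$, let $d=y^\perp/\|y^\perp\|$ and $z=y_1e+y^\perp/2$. Since $d_K$ is convex and even in $x^\perp$, we have $d_K(z)\ge d_K(y_1e)$. Hence $\|z^\perp\|\langle p,d\rangle\ge f(z)-f(y_1e)\ge N\|z^\perp\|$.

c) If $y=y_1e$ with $-2r\le y_1<0$, let $d=-e$ and $z=y/2$. Then $\|z\|\langle p,d\rangle\ge f(z)-f(0)=\Lambda\|z\|$.

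In all three cases $\langle p,d\rangle\ge N$, $\langle y,d\rangle>0$, and $y-z$ is a positive multiple of $d$. By (2), $\langle w,d\rangle\ge\langle u,d\rangle\ge N-M=\theta$, contrary to (3). So $y=y_1e$ with $y_1\ge0$.

If $y_1>0$, let $k\to\infty$ in $\langle u-v^k,y-z^k\rangle\ge-\sigma(z^k)\|y-z^k\|$. We get $u_1-\tau\ge-\theta$. Thus $w_1\ge-\eta$, contrary to (3).

If $y=0$, then $w=u$, and comparison with $(z^0,v^0)$ gives

$$-s(a+h)\le\langle v^0-w,z^0\rangle\le-\tau a+Nh-aw_1+h\theta .$$

Thus $w_1\le s-\tau+h(N+2\theta)/a\le s-\tau+\eta$, again contrary to (3). □

**Remark 3.2.** In $\mathbb R^n$ the least modulus $\sigma_T$ is always locally bounded, so the boundedness hypothesis is natural. Indeed, $T$ is bounded on each ball $B(0,2r)$, say by $C$ (see Lemma 4.1). The function

$$g(y)=\sup\{\langle u,y-x\rangle/\|x\|:(x,u)\in G(T),\ \|x\|>2r\}$$

is convex, and finite by (1), hence continuous. Separating the pairs with $\|x\|\le2r$ from the others gives $\sigma_T\le2C+2\max\{g,0\}$ on $B(0,r)$.

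## 4. The surjectivity theorem for discontinuous moduli

From now on $H=\mathbb R^n$. We use two results of [5] that do not involve maximality.

**Lemma 4.1.** *A $\sigma$-pre-monotone operator $T$ with domain $\mathbb R^n$ is locally bounded. If it is also closed and convex-valued, then $T+\lambda I$ is onto for all $\lambda>0$.*

*Proof.* These are Proposition 3.5 and Theorem 4.2 of [5]. □

The next proof uses the familiar device of closing and convexifying the restriction of an operator to a dense set. What matters is the choice of the dense sets.

**Theorem 4.2.** *Assume that $\sigma$ satisfies* M1 *or* M2 *at each point of $\mathbb R^n$. Then every $\sigma$-maximal operator $T$ with full domain contains a closed, convex-valued operator with full domain. Consequently $\sigma$ is a Minty modulus.*

*Proof.* Let $\sigma_*(y)=\sup_{r>0}\inf_{B(y,r)}\sigma$ and $D_k=\{y:\sigma(y)<\sigma_*(y)+1/k\}$. These sets decrease with $k$. They are dense, because a point $y$ of an open set $V$ with $\sigma(y)<\inf_V\sigma+1/k$ lies in $D_k$. Define $T_1$ by

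$$G(T_1)=\bigcap_{k\ge1}\overline{\{(y,u)\in G(T):y\in D_k\}} .$$

Since $T$ is locally bounded, $T_1$ is closed, locally bounded and has full domain. By Carathéodory's theorem the same holds for $x\mapsto\operatorname{conv}T_1(x)$. As $T$ is convex-valued, by Lemma 4.1 it suffices to prove $G(T_1)\subset G(T)$.

Take $(x,u)\in G(T_1)$, and $(y^k,u^k)\in G(T)$ converging to it with $y^k\in D_k$. Let $(z,v)\in G(T)$ with $z\ne x$, and put $e=(z-x)/\|z-x\|$. Passing to the limit in (1) gives

$$\langle u-v,e\rangle\le\min\{\sigma(z),\ \limsup\nolimits_k\sigma(y^k)\}. \tag{5}$$

By maximality we need only show that $\langle u-v,e\rangle\le\sigma(x)$.

If M1 holds at $x$, then for each $\varepsilon>0$ we have $\sigma_*\le\sigma(x)+\varepsilon$ near $x$. Hence $\limsup_k\sigma(y^k)\le\sigma(x)$, and (5) gives the result.

If M2 holds at $x$, put $c=\sigma^-(x;e)$. Choose $x^j\to x$ with $(x^j-x)/\|x^j-x\|\to e$ and $\sigma(x^j)\to c$. Choose $w^j\in T(x^j)$; we may assume $w^j\to w$. Applying (5) with $(x^j,w^j)$ in place of $(z,v)$ and taking limits, we get $\langle u-w,e\rangle\le c$. Applying (1) to $(x^j,w^j)$ and $(z,v)$ and taking limits, we get $\langle w-v,e\rangle\le c$. Thus $\langle u-v,e\rangle\le2c\le\sigma(x)$. □

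Theorems 3.1 and 4.2 match exactly on two classes of moduli. Recall that the *contingent cone* of a set $E$ at $x$ consists of the limits of sequences $(x^k-x)/t_k$ with $x^k\in E$ and $t_k\downarrow0$.

**Corollary 4.3.** *Let $n\ge2$.*

i) *Let $E\subset\mathbb R^n$ be arbitrary, and let $\sigma=0$ on $E$ and $\sigma=\theta>0$ elsewhere. Then $\sigma$ is a Minty modulus if and only if the contingent cone of $E$ at each point of $E$ is $\mathbb R^n$.*

ii) *Let $\{P_i\}$ be a locally finite cover of $\mathbb R^n$ by closed convex sets with nonempty interior. Let $\sigma$ be locally bounded and agree on each $\operatorname{int}P_i$ with a continuous function $\sigma_i:P_i\to\mathbb R_+$. Then $\sigma$ is a Minty modulus if and only if $\sigma\ge\sigma_i$ on $P_i$ for all $i$.*

*Proof.* i) Outside $E$, M1 holds. At $x\in E$, the number $\sigma^-(x;e)$ is $0$ if $e$ lies in the contingent cone, and $\theta$ otherwise. So M2 holds at $x$ if the cone is $\mathbb R^n$, and M0 fails if it is not.

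ii) Near any $x$, the interiors of the finitely many $P_i$ containing $x$ have dense union. Hence the inequalities $\sigma\ge\sigma_i$ imply M1. Conversely, let $x\in P_i$ with $\sigma(x)<\sigma_i(x)$. If $e$ points from $x$ to an interior point of $P_i$, then $\sigma^-(x;e)=\sigma_i(x)$, so M0 fails. □

We turn to the real line. Closedness can fail there too: the operator with $T(0)=\{0\}$ and $T(x)=[-1,1]$ for $x\ne0$ is maximal for the modulus equal to $1$ at $0$ and to $2$ elsewhere. The one-dimensional case is also studied in [3], in connection with finding a maximal monotone operator inside a maximal pre-monotone one. We give a direct proof of surjectivity for arbitrary $\sigma$.

**Theorem 4.4.** *Every modulus on $\mathbb R$ is a Minty modulus.*

*Proof.* Let $T$ be $\sigma$-maximal and $\lambda>0$. Adding a constant preserves $\sigma$-maximality, so it suffices to solve $-\lambda x\in T(x)$. The functions

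$$a(x)=\sup\{v:v\in T(y),\ y<x\},\qquad b(x)=\inf\{v:v\in T(y),\ y>x\}$$

are nondecreasing, and $b$ is right-continuous. By (1) they are finite, and

$$a(y)-\sigma(y)\le v\le b(y)+\sigma(y)\qquad\forall(y,v)\in G(T). \tag{6}$$

These definitions and (6) give two tests:

L) If $u\ge a(x)-\sigma(x)$ and $u\ge b(x)$, then $(x,u)$ is $\sigma$-related to all $(y,v)\in G(T)$ with $y<x$.

R) If $u\le b(x)+\sigma(x)$ and $u\le\max\{a(x+),b(x)\}$, then $(x,u)$ is $\sigma$-related to all $(y,v)\in G(T)$ with $y>x$.

Since $m=(a+b)/2$ is nondecreasing, there is $x$ such that $w:=-\lambda x$ lies in $[m(x-),m(x+)]$. Suppose that $w$ is not in the compact interval $T(x)$. Reflecting both axes if needed, assume $w>\max T(x)$. Then $(x,w)$ is $\sigma$-related to the pairs on its left, so by maximality it fails test R.

Put $\alpha=a(x+)$ and $\beta=b(x)$. Since $w\le(\alpha+\beta)/2\le\max\{\alpha,\beta\}$, we must have $w>\beta+\sigma(x)$. Hence $\beta<w<\alpha$, and by (6),

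$$a(x)\le\beta+2\sigma(x)<2w-\beta\le\alpha .$$

Thus both $a(x)$ and $\max T(x)$ are less than $a(x+)$. So there are $(y_k,v_k)\in G(T)$ with $y_k>x$, $y_k\to x$ and $v_k\to\alpha$. We have $b(y_k)\to\beta$, and by (6),

$$a(y_k)-\sigma(y_k)\le a(y_k)-v_k+b(y_k)\to\beta .$$

Since $-\lambda y_k\to w\in(\beta,\alpha)$, the pair $(y_k,-\lambda y_k)$ passes test L for large $k$. It is also $\sigma$-related to the pairs on its right, because $-\lambda y_k<v_k$. By maximality, $-\lambda y_k\in T(y_k)$. □

## 5. Maximal pre-monotone operators with small range

One might hope that a small modulus at least leaves only small holes in $R(T+\lambda I)$. We show that this is false as well.

Take real numbers $m_k$, $k\in\mathbb Z$, with $\gamma_k:=(m_k-m_{k-1})/2\ge1$. Define $q:\mathbb R\to\mathbb R$ by $q=m_k$ on $(k,k+1)$ and $q(k)=(m_{k-1}+m_k)/2$. Consider the single-valued monotone map

$$Q(x)=(x_1,q(x_2),\dots,q(x_n)).$$

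**Theorem 5.1.** *For $n\ge2$ and $0<\varepsilon\le1$ there exist a modulus $\sigma\le\varepsilon$ and a $\sigma$-maximal operator $T$ such that*

$$Q(x)\in T(x)\subset B(Q(x),\varepsilon)\qquad\forall x\in\mathbb R^n .$$

*Proof.* Partition $\mathbb R^n$ into the *cells* $F=\mathbb R\times F_2\times\dots\times F_n$, where each $F_j$ is a singleton $\{k\}$ or an interval $(k,k+1)$, with $k\in\mathbb Z$. Call an index $j$ *free* in $F$ if $j=1$ or $F_j$ is an interval.

We assign a number $\tau_F>0$ to each cell, by descending dimension, and write $h_{F,k}=\tau_F^2/(4\gamma_k)$. For open cells let $\tau_F=\varepsilon/n$. For any other cell $F$ we require

$$\tau_F\le\frac{\varepsilon\,h_{C,k}}{2n^2} \tag{7}$$

whenever $C$ is a cell obtained from $F$ by replacing one factor $\{k\}$ with an adjacent interval. These are finitely many conditions on $\tau_F$. They imply that $\tau_F<\tau_C$ whenever $F\ne C$ and $F\subset\overline C$. In particular $\tau_F\le\varepsilon/n$ and $h_{F,k}\le1/4$ for all $F$ and $k$.

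Let $C^\circ$ be obtained from a cell $C$ by shrinking each factor $(k,k+1)$ to $[k+h_{C,k},\,k+1-h_{C,k+1}]$. Put $\sigma=\tau_C$ on $C$. Let $S$ be obtained by adding to the graph of $Q$ all pairs $(z,Q(z)-\tau_Ce^1)$ with $z\in C^\circ$, where $e^1$ is the first coordinate vector.

We check that $S$ is $\sigma$-pre-monotone. Take $y\in F$ and $z\in C$ with $\tau_F\le\tau_C$. Take $u=Q(y)-se^1\in S(y)$ and $v=Q(z)-te^1\in S(z)$. With $\Delta=z_1-y_1$,

$$\langle v-u,z-y\rangle=\Delta^2-(t-s)\Delta+\mu,\qquad\mu=\sum_{j\ge2}(q(z_j)-q(y_j))(z_j-y_j). \tag{8}$$

Each term of $\mu$ is nonnegative. If $F=C$ or $t=0$, then $|t-s|\le\tau_F$ and (1) follows.

Otherwise $t=\tau_C$, $z\in C^\circ$ and $C\not\subset\overline F$. So $C_j\not\subset\overline{F_j}$ for some $j\ge2$. If $C_j=(k,k+1)$, then $y_j\le k$ or $y_j\ge k+1$, and the $j$-th term of $\mu$ is at least $\gamma_kh_{C,k}=\gamma_{k+1}h_{C,k+1}=\tau_C^2/4$. If $C_j=\{k\}$, then $|y_j-k|\ge1$, and this term is at least $1\ge\tau_C^2/4$. In both cases $\Delta^2-t\Delta+\mu\ge0$. So the inner product in (8) is at least $-\tau_F|\Delta|$, as required.

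Let $T$ be a $\sigma$-maximal extension of $S$. Take $y\in F$, $u\in T(y)$ and put $p=u-Q(y)$. If $j$ is free in $F$, we can approach $y$ within $F$ from both sides along the $j$-th coordinate direction. Since $Q$ is continuous on $F$, (2) gives $|p_j|\le\tau_F\le\varepsilon/n$.

Now suppose $F_j=\{k\}$. Let $C$ be obtained by replacing this factor with $(k,k+1)$, and put $h=h_{C,k}$. Choose $z\in C^\circ$ with $z_1=y_1+\tau_C/2$ and $z_j=k+h$. Then $|z_i-y_i|\le1$ for all $i$, and $q(z_i)=q(y_i)$ for $i\ne1,j$. Also $z_i=y_i$ if $i\ne j$ is not free in $F$. For $v=Q(z)-\tau_Ce^1$ we find

$$\langle v-Q(y),z-y\rangle=-\tau_C^2/4+\gamma_kh=0 .$$

So (1) gives $\langle p,z-y\rangle\le n\tau_F$. The bounds on the free coordinates of $p$ then give $hp_j\le2n\tau_F$, and $p_j\le\varepsilon/n$ by (7). The same argument with $(k-1,k)$ gives $p_j\ge-\varepsilon/n$. Hence $\|p\|\le\varepsilon$. □

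**Corollary 5.2.** *Let $n\ge2$, $\varepsilon>0$, and let $\omega(r)\to\infty$ as $r\to\infty$. There exist a modulus $\sigma\le\varepsilon$ and a $\sigma$-maximal operator $T$ with domain $\mathbb R^n$ such that, for every $\lambda>0$, the set $R(T+\lambda I)$ misses slabs of arbitrarily large width and*

$$\lim_{r\to\infty}\frac{|R(T+\lambda I)\cap B(0,r)|}{r\,\omega(r)}=0 .$$

*Here $|\cdot|$ is outer Lebesgue measure.*

*Proof.* We may assume $\varepsilon\le1$. Take $m_{-k-1}=-m_k$, so that $q(t)$ has the sign of $t$. Let $\nu(r)$ be the number of values of $q$ in $[-r-1,r+1]$. Let $m_k$ grow so fast that $\gamma_k\to\infty$ and $\nu(r)^{n-1}/\omega(r)\to0$.

For $T$ as in Theorem 5.1,

$$R(T+\lambda I)\subset\mathbb R\times J^{n-1},\qquad J=\{q(t)+\lambda t:t\in\mathbb R\}+[-\varepsilon,\varepsilon].$$

The set $J$ is a union of intervals of length at most $\lambda+2$, one for each value of $q$. At most $\nu(r)$ of them meet $[-r,r]$. So the measure in question is at most $2r[(\lambda+2)\nu(r)]^{n-1}$. Moreover, for large $k$ the set $J$ has a gap of length $\gamma_k-2\varepsilon$. □

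## 6. Maximal pre-monotone operators with small values

A maximal monotone extension of $Q$ fills all the jumps of $Q$, while the operator of Theorem 5.1 stays within $\varepsilon$ of $Q$ itself. We now identify the only obstruction to leaving jumps unfilled.

A maximal monotone operator with domain $\mathbb R^n$ is closed, locally bounded and convex-valued [7, Chapter 12], and it is single-valued on a dense set [8].

**Theorem 6.1.** *For a maximal monotone operator $A$ with domain $\mathbb R^n$, the following are equivalent.*

i) *$A(x)$ has empty interior for every $x$.*

ii) *For every $\varepsilon>0$ there is a maximal pre-monotone operator $T$ with full domain such that $T(x)\subset A(x)+B(0,\varepsilon)$ and $\operatorname{diam}T(x)\le\varepsilon$ for all $x$.*

*In that case $T$ can be taken single-valued outside a countable set, and single-valued wherever $A$ is not.*

*Proof.* For $z\ne x$ write $e(z,x)=(z-x)/\|z-x\|$.

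ii) ⇒ i) Suppose $B(w,2\varepsilon)\subset A(x)$, and take $T$ as in ii). Let $u\in B(w,\varepsilon)$, let $(z,v)\in G(T)$ with $z\ne x$, and put $d=e(z,x)$. Since $u+\varepsilon d\in A(x)$ and $v$ is within $\varepsilon$ of $A(z)$, monotonicity gives $\langle v-u,d\rangle\ge0$. By maximality $B(w,\varepsilon)\subset T(x)$, contradicting the bound on the diameter.

i) ⇒ ii) We first define the operator on a countable dense set. We do so in such a way that, at every other point, the least possible value of the modulus admits exactly one vector.

*Step 1.* Put $\tau=\varepsilon/4$. Fix a countable dense set $Z$ on which $A$ is single-valued, say $A(z)=\{a(z)\}$. By monotonicity,

$$\langle w-v,e(z,x)\rangle\le\operatorname{dist}(w,A(x))\qquad\forall(z,v)\in G(A),\ z\ne x. \tag{9}$$

Given $x$ and $w$, by i) there is a unit vector $d$ with $\langle w-p,d\rangle\ge\operatorname{dist}(w,A(x))$ for all $p\in A(x)$. Let $z\to x$ in $Z$ with $e(z,x)\to d$. The cluster points of $a(z)$ lie in $A(x)$, so

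$$\sup_{z\in Z\setminus\{x\}}\langle w-a(z),e(z,x)\rangle=\operatorname{dist}(w,A(x)). \tag{10}$$

For each integer $m\ge1$, (10) shows that the compact set $\{(x,w)\in G(A):\|x\|\le m\}$ is covered by the open sets

$$\{(x,w):x\ne z,\ \langle w-a(z),e(z,x)\rangle>-\tau/(4m)\},\qquad z\in Z.$$

Taking a finite subcover for each $m$, we obtain points $z^i\in Z$ and numbers $\delta_i\in(0,\tau/4]$, $i\ge1$, with $\delta_i\to0$. Writing $a^i=a(z^i)$, they have the following property:

$$\text{for each }(x,w)\in G(A)\text{ there is }i\text{ with }z^i\ne x\text{ and }\langle w-a^i,e(z^i,x)\rangle>-\delta_i. \tag{11}$$

Choose balls $B_i=B(z^i,r_i)$, $r_i>0$, such that $A(z)\subset B(a^i,\delta_i)$ for $z\in B_i$. On $B_i$ put

$$\rho_i(z)=\tau+\delta_i-3\delta_i\|z-z^i\|^2/r_i^2>0 .$$

For $z\in Z$ define $\sigma(z)=3\tau$ and

$$S(z)=B(a(z),\tau)\ \cup\bigcup_{i:\,z\in B_i}B(a^i,\rho_i(z)).$$

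Note that $S(z)\subset B(a(z),3\tau/2)$.

*Step 2.* Fix $x\notin Z$, and consider the convex function

$$\Phi(w)=\sup\{\langle w-v,e(z,x)\rangle:z\in Z,\ v\in S(z)\}.$$

By (10) and density of $Z$, we have $\Phi=\sup_{i\ge0}\Phi_i$, where $\Phi_0(w)=\tau+\operatorname{dist}(w,A(x))$ and, for $i\ge1$,

$$\Phi_i(w)=\sup_{z\in B_i\setminus\{x\}}g_i(z,w),\qquad g_i(z,w)=\rho_i(z)+\langle w-a^i,e(z,x)\rangle .$$

By (9),

$$g_i(z,w)\le\rho_i(z)+\delta_i+\operatorname{dist}(w,A(x)). \tag{12}$$

Thus $\Phi_i\le\Phi_0+2\delta_i$, and $\Phi_0\le\Phi\le\Phi_0+\tau/2$. So $\Phi$ attains a minimum $c\le3\tau/2$, and its minimizers lie within $\tau/2$ of $A(x)$. Also $c>\tau$, because $\Phi_0>\tau$ outside $A(x)$, and $\Phi>\tau$ on $A(x)$ by (11).

We claim that the minimizer is unique. Suppose that $w+p$ and $w-p$ are minimizers, so that $w$ is one too.

First, $\Phi_i(w)=c$ for some $i\ge1$. To see this, take $\bar w\in A(x)$. We have $\Phi_i(\bar w)\le(\tau+c)/2$ for $i=0$ and for all but finitely many $i\ge1$. For these indices and $0<t<1$, convexity gives

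$$\Phi_i((1-t)w+t\bar w)\le c-t(c-\tau)/2.$$

If $\Phi_i(w)<c$ for each of the finitely many remaining indices, then $\Phi((1-t)w+t\bar w)<c$ for small $t$, which is impossible.

Fix $i\ge1$ with $\Phi_i(w)=c$. Take a maximizing sequence for $g_i(\cdot,w)$ that converges to some $z^*\in B_i$. If $z^*$ were on the boundary of $B_i$, then (12) would give $c\le\Phi_0(w)-\delta_i<c$. So $z^*$ is an interior point.

If $z^*\ne x$, then $g_i(\cdot,w)$ is differentiable at $z^*$ and attains its maximum $c$ there. Since $g_i(z,w\pm p)\le c$,

$$|\langle p,e(z,x)\rangle|\le c-g_i(z,w)=o(\|z-z^*\|)\qquad(z\to z^*).$$

Hence the affine function $z\mapsto\langle p,z-x\rangle$ is $o(\|z-z^*\|)$, which forces $p=0$.

If $z^*=x$, then $c\le\rho_i(x)+\|w-a^i\|$. Letting $z\to x$ from each direction gives $\rho_i(x)+\|w\pm p-a^i\|\le c$. The parallelogram law again yields $p=0$. The claim is proved.

Define $\sigma(x)=c$, and let $S(x)$ consist of the unique minimizer of $\Phi$.

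*Step 3.* The operator $S$ is $\sigma$-pre-monotone. For two points of $Z$, both values lie within $3\tau/2$ of values of $A$, and $\sigma=3\tau$. For two points outside $Z$, both values lie within $\tau/2$ of values of $A$, and $\sigma>\tau$. For $x\notin Z$ and $z\in Z$, (1) follows from the definition of $\Phi$, since $\sigma(x)\le\sigma(z)$.

Let $T$ be a $\sigma$-maximal extension of $S$, and let $u\in T(x)$. If $x\notin Z$, then (1) gives $\Phi(u)\le\sigma(x)$. Hence $T(x)=S(x)$, a singleton within $\tau/2$ of $A(x)$. If $x\in Z$, compare $(x,u)$ with the values in $B(a(z),\tau)$, $z\in Z\setminus\{x\}$. By (10), $\tau+\|u-a(x)\|\le3\tau$. Hence $T(x)\subset B(a(x),\varepsilon/2)$. This proves ii) and the last assertion. □

For $n=1$, condition i) says that $A$ has no jumps at all. For $n\ge2$ it allows jumps of any size, provided that each lies in a hyperplane.

## 7. Final remarks

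The closedness argument in [5] replaces $\min\{\sigma(x),\sigma(y)\}$ in (1) by $\sigma(y)$. This is harmless when both pairs range over a graph, but it changes the test for adding one new pair $(x,u)$. One could redefine maximality through that one-sided test, and Theorem 5.9 of [5] would then follow from Lemma 4.1. However, the existence of maximal extensions with the same modulus (Proposition 5.2 of [5]) would be lost. Indeed, the operator $S$ of Example 2.1 has no $\sigma$-pre-monotone extension $T$ at all for which $T+\lambda I$ is onto. So no notion of maximality for $\sigma$-pre-monotone operators makes both statements true.

Some questions are not settled here. We have not characterized all locally bounded Minty moduli: the necessary condition M0 and the sufficient condition M2 differ by a factor of $2$. We do not claim that the growth rate in Corollary 5.2 is the least possible. Finally, our counterexamples use discontinuous moduli, so they do not address upper semicontinuous moduli in infinite dimension or on proper domains.
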